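# The length of the solution path in simple recourse contaminated by one outlier

Claude

*Autonomous unpublished manuscript*

For the simple recourse problem with $n$ variables and random right-hand sides, we follow the optimal solution, assumed unique, as the weight of one outlying scenario grows. The length $L$ of this path is compared with the distance $D$ between its endpoints.

(i) If the matrix is integer with minors at most $\Delta$ in absolute value, then $L\le n(\Delta\sqrt n)^nD$ (Section 2).

(ii) For $n\ge6$ this is best possible up to a factor $\Delta^52^{O(n)}$, even with smooth positive densities and arbitrarily small contamination. In particular, the worst ratio for totally unimodular matrices is $n^{(1/2+o(1))n}$ (Sections 3 and 4).

(iii) For real matrices, the ratio is unbounded in every neighbourhood of a certain $6\times3$ matrix with no zero minor (Section 5).

## 1. Introduction

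We are concerned with the contaminated program

$$\text{maximize}\quad E_{F_t}\Big\{c^Tx-\sum_{i=1}^m q_i(a_i^Tx-b_i)^+\Big\}\quad\text{subject to } x\ge0, \tag{1.1}$$

where

- $a_i^T$ are the rows of a nonrandom $m\times n$ matrix $A$, $c\in R^n$ and $q_i>0$,
- $F_t=(1-t)F+tG$, and $F$, $G$ are distributions of $b$ with finite means.

Throughout, (1.1) is assumed to have a unique optimal solution $x(t)$ for $0\le t\le T$, where $T\le1$. By concavity, $x(t)$ is then continuous. In the maximum norm $\|\cdot\|$, put

$$D=\|x(T)-x(0)\|,\qquad L=\sup_{0=t_0<\dots<t_k=T}\ \sum_{l=1}^k\|x(t_l)-x(t_{l-1})\|.$$

Dupačová [5, Theorem 2] computed the Gâteaux differential of the optimal solution under contamination and generalized the result in [6]. On a smooth path, $L$ is the accumulated size of these differentials, $\int_0^T\|\mathrm dx(F_t;G-F)\|\,\mathrm dt$. The ratio $L/D$ thus measures by how much local sensitivity can overstate the net effect of contamination.

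The basic case is $G=\delta_u$, which defines the influence curve. We call $u$ an *outlier* if $a_i^Tx(t)\ne u_i$ for all $i$ and all $t\le T$. This is assumption (v) of [5, Theorem 2], imposed along the whole path.

Let $\Lambda(A)$ be the supremum of $L/D$ over all $c,q,F,T$ and outliers $u$ for which $D>0$. For an integer $\Delta\ge1$, let $\Lambda(n,\Delta)$ be the supremum of $\Lambda(A)$ over integer matrices with $n$ columns whose minors of all orders are at most $\Delta$ in absolute value. The main result is that, for $n\ge6$,

$$\Delta^{n-5}\Big(\frac{n-3}{32}\Big)^{n/2-1}\le\Lambda(n,\Delta)\le n(\Delta\sqrt n)^n. \tag{1.2}$$

Hence $\Lambda(n,\Delta)=(\Delta\sqrt n)^{(1+o(1))n}$ as $n\to\infty$, uniformly in $\Delta$, although the path never moves farther than $n^2\Delta^2D$ from its starting point.

The paper treats in turn

(i) upper bounds, also for contamination by finitely many scenarios (Section 2),

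(ii) a construction that turns algebraic identities between vectors into distributions with long paths (Section 3),

(iii) its application to (1.2) and to well-conditioned real matrices (Sections 4 and 5).

The Hölder and Lipschitz estimates of [14], [15] rest on strong convexity, and their constants depend on the distribution. For general smooth convex objectives, a solution path may have infinite length [2]. Paths with exponentially many pieces are well known in parametric programming (see [3], [8]). With 0–1 solutions they also give exponential length, but at most $2^n$. We know of no earlier superexponential length for totally unimodular matrices, nor of an example like that of Section 5.

## 2. Discrete contaminating distributions

A vector $e\ne0$ is *elementary* for a matrix of rank $n$ if the rows vanishing on $e$ have rank $n-1$. In this section the matrix is $\bar A$, obtained by appending the $n$ unit rows to $A$.

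Write $e\sqsubseteq v$ if $\bar a_i^Te$ lies between $0$ and $\bar a_i^Tv$ for every row of $\bar A$. Each $v$ is a sum of at most $n$ elementary vectors $e\sqsubseteq v$ (see [13], [7]). The first lemma, and part a) of Theorem 1, follow the proximity arguments of [4] and [10].

Let $g_t$ be the negative of the objective in (1.1), and put $g=g_1$.

**Lemma 1.** If $0\le r<t\le T$ and $0\ne e\sqsubseteq x(t)-x(r)$, then

$$g(x(r)+e)<g(x(r)),\qquad g(x(t))<g(x(t)-e).$$

**Proof.** The points $x(r)+e$ and $x(t)-e$ are feasible. The functions

$$\alpha(s)=g_s(x(r)+e)-g_s(x(r)),\qquad \beta(s)=g_s(x(t))-g_s(x(t)-e)$$

are affine in $s$. Since $g_s$ is a sum of convex functions of the forms $\bar a_i^Tx$, we have $\alpha\le\beta$ on $[0,1]$. Uniqueness gives $\alpha(r)>0>\beta(t)$. Both functions are therefore positive at $r$ and negative at $t$, hence negative at $1$. ∎

**Theorem 1.** Assume that $A$ is integer with all minors at most $\Delta$ in absolute value. Then

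a) $\|x(t)-x(0)\|\le n^2\Delta^2D$ for $0\le t\le T$.

b) If $G=\delta_u$ and $u$ is an outlier, then $L\le n(\Delta\sqrt n)^nD$.

c) If each marginal of $G$ is carried by at most $K$ points, then

$$L\le2n^3\Delta^2\binom{Km+n}{n}(\Delta\sqrt n)^nD.$$

**Proof.** By Cramer's rule, each elementary vector is a positive multiple of an integer vector $\hat e$ with $\|\hat e\|\le\Delta$.

a) Let $0<t<T$, and let $e=\lambda\hat e\sqsubseteq x(t)-x(0)$ be elementary. Suppose that $\lambda>n\Delta D$. In each row with $\bar a_i^Te\ne0$,

$$|\bar a_i^T(x(t)-x(0))|\ge\lambda>|\bar a_i^T(x(T)-x(0))|.$$

For small $\varepsilon>0$ we thus have both $\varepsilon e\sqsubseteq x(t)-x(0)$ and $-\varepsilon e\sqsubseteq x(T)-x(t)$. Lemma 1 gives the contradiction $g(x(t))<g(x(t)-\varepsilon e)<g(x(t))$. So $\|e\|\le n\Delta^2D$, and $x(t)-x(0)$ is a sum of at most $n$ such vectors.

b), c) Take the hyperplanes $a_i^Tx=\beta$, where $a_i\neq0$ and $\beta$ is an atom of the $i$-th marginal of $G$. They divide $R^n$ into at most $\binom{Km+n}{n}$ closed cells. Fix a cell $C$. On it, $g$ is affine, with gradient $-d$, say.

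Consider the inequalities $w^T\hat e\ge\|\hat e\|$, one for each of the finitely many $\hat e$ with $d^T\hat e>0$. A large multiple of $d$ satisfies them. Hence there is a solution $w$ determined by a nonsingular square subsystem of equations, with its other coordinates zero. Cramer's rule and Hadamard's inequality give $\|w\|\le(\Delta\sqrt n)^n$.

Let $r<t$ with $x(r),x(t)\in C$, and let $e\sqsubseteq x(t)-x(r)$ be elementary. Then $x(r)+e\in C$, so $d^Te>0$ by Lemma 1. Summing over a decomposition of $x(t)-x(r)$, we get

$$\|x(t)-x(r)\|\le w^T(x(t)-x(r)). \tag{2.1}$$

In case b) the path lies in one cell, and (2.1) gives $L\le n\|w\|D$.

In case c), any partition of $[0,T]$ can be refined so that consecutive points of the path share a cell. Indeed, to pass from $r$ to $t$, choose a cell containing $x(s)$ for a sequence $s\downarrow r$, move to the last time not exceeding $t$ at which the path is in this cell, and repeat. No cell is used twice. By (2.1) and a), the steps assigned to one cell have total length at most $n\|w\|\cdot2n^2\Delta^2D$. ∎

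Without integrality, the proof of b) still shows that $\Lambda(A)$ is finite.

## 3. Oscillating solutions

From now on, $A$ is a real matrix of rank $n\ge2$ without zero rows, and "elementary" refers to $A$. Fix a vector $d$ which is *generic*, that is, not a linear combination of fewer than $n$ rows. Call $e$ *positive* if it is elementary and $d^Te>0$.

A *splitting* replaces a positive vector $e$ by two linearly independent positive vectors $e',e''$ such that $e=e'+e''$ and some $n-2$ independent rows vanish on both.

**Theorem 2.** Assume that the list $e^1,\dots,e^k$ arises from a positive vector $e$ by finitely many splittings. Let $\varepsilon>0$ and $q_1=\dots=q_m=1$. Then there are $c$, $F$, $G=\delta_u$ and $T<\varepsilon$ such that

a) $F$ has independent components with smooth positive densities and finite means;

b) for $0\le t\le T$, the solution $x(t)$ is unique, smooth in $t$ and has all coordinates positive, and $u$ is an outlier;

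c) $0<D<\|e\|+\varepsilon$ and $L>\sum_j\|e^j\|-\varepsilon$.

Consequently $\Lambda(A)\ge\sum_j\|e^j\|/\|e\|$.

These examples satisfy every assumption of [5, Theorem 2]. Each splitting will replace segments of the path by much finer zigzags, an idea borrowed from the lamination constructions of convex integration [12]. The difficulty here is that a marginal distribution cannot be changed locally in $x$. A change at the level $\beta$ affects every part of the path that crosses the hyperplane $a_i^Tx=\beta$. Lemma 2 deals with this interference.

Put $Z=\{z\in R^m:A^Tz\text{ is a multiple of }d\}$. A *frame* is a set $B$ of indices of $n-1$ independent rows. These rows and $d$ form a basis. So for every $v\in R^m$ there is a unique $\Pi_Bv\in Z$ that agrees with $v$ outside $B$, and $\Pi_B$ is linear. It has the following property.

**(G)** If $a_i$ is not in the span of the rows in $B$, then $v_i$ has a nonzero coefficient in $(\Pi_Bv)_j$ for every $j\in B$.

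Indeed, in the relation $a_i+\sum_{j\in B}z_ja_j=\tau d$ we have $\tau\ne0$ by independence, and then all $z_j\ne0$ by genericity.

A *link* $(\sigma,B,z)$ consists of a frame $B$, a closed segment $\sigma$ of positive length on which $a_j^Tx$ is constant for every $j\in B$, and a *multiplier* $z\in Z$. A *system* is a finite family of links in which any two distinct members $(\sigma,B,z)$ and $(\sigma',B',z')$ satisfy, for every $i$:

**(S1)** if $z_i<z_i'$, then $a_i^Tx<a_i^Tx'$ for all $x\in\sigma$, $x'\in\sigma'$;

**(S2)** if $i\in B\cup B'$, then $z_i\ne z_i'$.

These conditions survive small translations of the segments. They have the following consequence.

**(O)** Fix $i$ and group the links by the value of $z_i$. For each group take the convex hull of its projections $a_i^T\sigma$. These compact intervals are disjoint and are ordered as the values $z_i$. A link with $i\in B$ is alone in its group, and its interval is a point.

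Two parallel segments are *apart* if their projections by every row not orthogonal to them are disjoint.

**Lemma 2.** Let $\lambda_0$ be a link, with segment $\sigma_0$, of a system $\mathcal L$. Then $\sigma_0$ has a neighbourhood $U$ with the following property. For every system $\mathcal M$ with segments in $U$, a new system can be obtained by

- replacing $\lambda_0$ by the links of $\mathcal M$,
- replacing each other link by finitely many translated pieces of it,
- changing the multipliers.

The translations and the lost length can be made arbitrarily small. The pieces of one link are pairwise apart, and a link apart from $\sigma_0$ stays in one piece.

**Proof.** Choose $U$ open, convex and so small that, for each segment $\sigma$ of $\mathcal L$ and each $i$, the set $a_i^T\bar U$ misses $a_i^T\sigma$ whenever $a_i^T\sigma_0$ does.

*Step functions.* By (O), there are nondecreasing step functions $\psi_i$ with finitely many jumps, all in $a_i^TU$, such that for each $(\sigma,B,z)\in\mathcal M$:

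- if $i\notin B$, then $\psi_i=z_i$ in a neighbourhood of $a_i^T\sigma$;
- if $i\in B$, then $\psi_i(y-)<z_i<\psi_i(y+)$ at the point $y=a_i^T\sigma$.

Regard the values of the $\psi_i$ on their open steps as independent variables. We may perturb them slightly and recompute each multiplier of $\mathcal M$, by $\Pi_B$, from its coordinates outside $B$. The two properties above persist. Also $\mathcal M$ remains a system, because strict inequalities persist and equal coordinates of multipliers come from the same step.

*Cutting.* Translate the links of $\mathcal L\setminus\{\lambda_0\}$ slightly, so that none lies in a hyperplane $a_i^Tx=\beta$ with $\beta$ a jump point of $\psi_i$. Delete short open intervals around their intersections with these hyperplanes. The remaining pieces of one link are pairwise apart, and a link apart from $\sigma_0$ is not cut. On each piece $\pi$, the vector $\psi(\pi)=(\psi_i(a_i^Tx))_i$ is constant.

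Two pieces $\pi,\pi'$ of one link with frame $B$ lie on different steps of some $\psi_i$ for which $a_i$ is not orthogonal to the link. By (G), for every $j\in B$,

$$\big(\Pi_B\psi(\pi)-\Pi_B\psi(\pi')\big)_j \tag{3.1}$$

is a nonzero linear form in the step values. Perturb these values so that none of the finitely many forms (3.1) vanishes.

*Multipliers.* The *parent* of a piece is the link it came from, and the parent of a link of $\mathcal M$ is $\lambda_0$. Give each new link the multiplier of its parent plus $\delta$ times an increment. The increment is $\Pi_B\psi(\pi)$ for a piece $\pi$ with frame $B$. For a link of $\mathcal M$ it is its multiplier in $\mathcal M$. Take $\delta>0$ small.

*Verification.* Fix $i$ and two new links. If the $i$-th coordinates of the multipliers of their parents differ, then (S1) and (S2) are inherited from $\mathcal L$. Otherwise, by (S2), either the parents coincide or $i$ is in the frame of neither parent. This leaves three cases.

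1. Both links belong to $\mathcal M$. The conditions are inherited from $\mathcal M$.

2. At least one link is a piece, and $i$ is outside the frame of each piece involved. The $i$-th increment of such a piece is the value of $\psi_i$ on it. The conditions follow from the monotonicity of $\psi_i$ and its two properties above.

3. Both are pieces of one link, and $i$ is in its frame. Then (S2) holds because (3.1) is nonzero. However, $a_i^Tx$ has the same value on both pieces, so (S1) fails.

To repair the last case, translate each piece by $\eta\xi$, where $a_j^T\xi$ equals the $j$-th coordinate of its new multiplier for all $j$ in its frame. For small $\eta>0$ this gives (S1) in case 3 and preserves all the other strict inequalities. ∎

**Lemma 3.** Let $e=e'+e''$ be a splitting and $\lambda>0$. Every neighbourhood of a segment $[x,x+\lambda e]$ contains a system whose segments are parallel to $e'$ or $e''$, with total lengths arbitrarily close to $\lambda\|e'\|$ and $\lambda\|e''\|$, respectively.

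**Proof.** Let $B_0$ index $n-2$ independent rows vanishing on $e'$ and $e''$. Choose a row $i'$ vanishing on $e'$ but not on $e''$, and a row $i''$ vanishing on $e''$ but not on $e'$. The rows in $B_0\cup\{i',i''\}$ form a basis. So $d=A^T\zeta$ for a vector $\zeta$ supported on this set, and all these $n$ coordinates of $\zeta$ are nonzero.

Join the ends of the segment by a polygon with $2N$ sides, alternately $\lambda e'/N$ and $\lambda e''/N$, with $N$ large. Give the sides the frames $B_0\cup\{i'\}$ and $B_0\cup\{i''\}$, respectively, and give the $\nu$-th side the multiplier $\nu\zeta$. Then (S2) holds.

Since $\zeta_{i'}a_{i'}^Te''=d^Te''>0$, the function $\zeta_{i'}a_{i'}^Tx$ is constant on sides of the first kind and strictly increasing on the others. After every side is slightly shortened at both ends, (S1) therefore holds for $i'$, and likewise for $i''$.

Finally, translate the $\nu$-th side by $\eta\nu\xi$, where $a_j^T\xi=\zeta_j$ for $j\in B_0$ and $\eta>0$ is small. This gives (S1) for $j\in B_0$. In the other rows all multipliers vanish. ∎

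**Proof of Theorem 2.** *A long system.* We claim that for every $\rho>0$ there is a system, with all segments within $\rho$ of $[0,e]$, whose links fall into $k$ groups such that the $j$-th group is parallel to $e^j$ and has total length above $\|e^j\|-\rho$.

We use induction on the number of splittings, starting from a single link with segment $[0,e]$. To split $e^j$, treat the links of its group in turn. When the turn of a link comes, it has been cut into finitely many pieces. These are pairwise apart, since apartness survives cutting and small translations. Replace them one at a time by Lemmas 2 and 3. This never cuts the remaining pieces of the same link, so the procedure ends after finitely many insertions. Allowing the $l$-th insertion errors of at most $2^{-l}\rho'$, with $\rho'$ small, proves the claim.

Take two distinct links, with $A^Tz=\tau d$ and $A^Tz'=\tau'd$, and points $x,x'$ on them. By (S1) and (S2),

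$$(\tau'-\tau)\,d^T(x'-x)=\sum_i(z_i'-z_i)\,a_i^T(x'-x)>0.$$

Hence the intervals $d^T\sigma$ are disjoint. List the endpoints of all segments as $y_0,\dots,y_N$ in increasing order of $d^Ty$. The two ends of each segment are consecutive, so for small $\rho$

$$\sum_l\|y_l-y_{l-1}\|>\sum_j\|e^j\|-\varepsilon,\qquad 0<\|y_N-y_0\|<\|e\|+\varepsilon. \tag{3.2}$$

*The marginals.* Every row belongs to a basis of rows, and in any such basis all coordinates of $d$ are nonzero. Hence the affine space $\{\theta:A^T\theta=d\}$ lies in no coordinate hyperplane, and it contains a vector $\theta$ without zero coordinates. After rescaling $d$, we may assume $0<|\theta_i|<1$. Put $\kappa_i=1$ if $\theta_i<0$ and $\kappa_i=0$ otherwise, so that $0<\kappa_i+\theta_i<1$.

Let $\delta>0$ be small. By (O) and linear interpolation, there are continuous distribution functions $H_i^0$ of compactly supported laws such that, for every link $(\sigma,B,z)$,

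$$H_i^0=\kappa_i+\theta_i+\delta z_i\quad\text{on }a_i^T\sigma,$$

and $H_i^0$ is strictly increasing near $a_i^T\sigma$ when $i\in B$. For $\eta>0$, let $H_i^\eta$ be the convolution of $H_i^0$ with $N(0,\eta^2)$. For $\eta\ge0$ put

$$\Phi^\eta(y)=\sum_i\int(a_i^Ty-b)^+\,H_i^\eta(\mathrm db)-\kappa^TAy.$$

On each link, $\nabla\Phi^0=(1+\delta\tau)d$. Thus $y_l$ minimizes $\Phi^0$ on the hyperplane $d^Ty=d^Ty_l$. If $y$ is also a minimizer there, each convex summand of $\Phi^0$ is affine on $[y_l,y]$. This forces $a_j^Ty=a_j^Ty_l$ for all $j$ in the frame of the link, and hence $y=y_l$.

As $\eta\to0$, both $\Phi^\eta$ and its gradient converge uniformly. By convexity, the minimizers $y_l^\eta$ of $\Phi^\eta$ on these hyperplanes exist for small $\eta$ and tend to $y_l$. Fix $\eta>0$ so small that (3.2) holds for the points $y_l^\eta$.

The Hessian of $\Phi^\eta$ is positive definite, so $\nabla\Phi^\eta(y_l^\eta)=s_ld$ with $s_0<\dots<s_N$. By the choice of $\delta$ and then $\eta$, all $s_l$ are as close to $1$ as we wish.

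*The program.* The convex function $\Phi^\eta(y)-s\,d^Ty$ has a unique minimizer for $s=s_0$ and for $s=s_N$. It is therefore coercive for these two values and for all values between them. Its minimizer $y(s)$, $s_0\le s\le s_N$, is a smooth curve through the points $y_l^\eta$.

Choose $x^0$ with $x^0+y(s)>0$ for all these $s$. Let $F$ be the product distribution with marginal distribution functions $H_i^\eta(\,\cdot-a_i^Tx^0)$. Choose $u_i$ below all values $a_i^T(x^0+y(s))$ if $\kappa_i=1$, and above them if $\kappa_i=0$. Put

$$c=A^T\kappa+s_0d,\qquad T=1-s_0/s_N<\varepsilon.$$

For $t\le T$ the objective in (1.1) is strictly concave, and its gradient at $x^0+y(s)$ is $(s_0-(1-t)s)d$. Therefore

$$x(t)=x^0+y\big(s_0/(1-t)\big),\qquad0\le t\le T,$$

which proves a), b) and c). ∎

## 4. Matrices with bounded minors

The estimate of $w$ in Section 2 is the classical bound for the weights of a threshold function. Håstad [9] proved that bound essentially sharp (see also [1]). Large weights alone do not give a long path, and we need weights that also admit a long sequence of splittings. The alternating sums used below come from Lindström's coin-weighing construction [11].

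**Theorem 3.** Let $n\ge6$ and let $\Delta\ge1$ be an integer. There is an integer $(4n-5)\times n$ matrix $A$, with all minors at most $\Delta$ in absolute value, for which

$$\Lambda(A)\ge\Delta^{n-5}\Big(\frac{n-3}{32}\Big)^{n/2-1}.$$

The bound remains valid if only examples with properties a), b) of Theorem 2 and arbitrarily small $T$ are admitted.

**Proof.** *The matrix.* Index the variables by $V\cup\{p,h\}$, where $V$ is the disjoint union of two blocks $V_1,V_2$ of sizes $k_1=\lceil n/2\rceil-1$ and $k_2=\lfloor n/2\rfloor-1\ge2$. The rows of $A$ are the forms

$$x_j,\quad x_j-x_p,\quad x_j-x_h,\quad x_j-\Delta x_h\quad(j\in V),\qquad x_p,\quad x_h,\quad x_p-x_h.$$

All unit rows occur, so it suffices to bound the minors of order $n$. Without column $h$, the matrix is the incidence matrix of a multigraph on $V\cup\{p\}$ and a root, with the root column omitted. The row $x_h$ becomes a loop.

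Any $n$ independent rows correspond to a spanning tree and one more edge. Up to sign, their determinant is the signed sum of the entries of column $h$ along the unique cycle. For the loop this sum is $1$, and for a cycle avoiding the root it is $0$. For any other cycle it is a difference of two of the numbers $0,1,\Delta$. Thus all minors are at most $\Delta$ in absolute value.

For pairwise disjoint $P,Q,R\subseteq V$, write

$$v(P)=\mathbf 1_{P\cup\{p\}},\qquad w(Q,R)=\mathbf 1_{Q\cup\{h\}}+\Delta\mathbf 1_R.$$

Both vectors are annihilated by $n-2$ independent rows: $x_j-x_p$ for $j\in P$, $x_j-x_h$ for $j\in Q$, $x_j-\Delta x_h$ for $j\in R$, and $x_j$ for the other $j\in V$.

The vectors $v(P)$, $w(Q,R)$ and $v(P)+w(Q,R)$ are elementary, the additional vanishing row being $x_h$, $x_p$ and $x_p-x_h$, respectively. If $P\ne\emptyset$, then $\Delta v(P)+w(Q,R)$ is also elementary, because of the row $x_j-\Delta x_h$ with $j\in P$.

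*The vector $d$.* Identify the block $V_l$ with $\{0,\dots,k_l-1\}$, and each integer with the set of positions of its binary ones. Each block is then closed under taking subsets. For a nonzero $\alpha$ in a block, define on the variables of that block

$$\mu_\alpha(x)=\sum_{\beta\subseteq\alpha}(-1)^{|\beta|}x_\beta.$$

The *classes* of $\alpha$ are the sets $\{\beta\in V_l:\beta\cap\alpha=\gamma\}$, where $\gamma\subseteq\alpha$ has even size. There are $2^{|\alpha|-1}$ classes. They are disjoint and nonempty, and $\mu_\alpha(\mathbf 1_S)=1$ for each class $S$.

If $\alpha'>\alpha$ is in the same block, then $\alpha'\not\subseteq\alpha$. Switching a position in $\alpha'\setminus\alpha$ cancels the terms of $\mu_{\alpha'}(\mathbf 1_S)$ in pairs, so this sum is zero. Similarly, every $\mu_\alpha$ vanishes on $\mathbf 1_{V_1}$ and $\mathbf 1_{V_2}$.

List the $N=n-4$ nonzero elements of the blocks as $\alpha_1,\dots,\alpha_N$, starting in $V_1$, alternating between the blocks and decreasing within each. From now on write $\mu_\nu$ for the form belonging to $\alpha_\nu$. For each class $S$ of $\alpha_\nu$,

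$$\mu_1(\mathbf 1_S)=\dots=\mu_{\nu-1}(\mathbf 1_S)=0,\qquad\mu_\nu(\mathbf 1_S)=1. \tag{4.1}$$

Put also $\mu_{N+1}(x)=x_p-x_h-\sum_{j\in V}x_j$. Say that $x$ has *order* $\nu$ if the first nonzero number among $\mu_1(x),\dots,\mu_{N+1}(x)$ is $\mu_\nu(x)$, and this number is positive.

Take $d^Tx=\sum_\nu M^{-\nu}\mu_\nu(x)$ with $M$ large, and perturb $d$ slightly to make it generic. Then $d^Tx>0$ for each of the finitely many vectors below that has an order.

*The splittings.* Fix $\nu\le N$, and let $S_1,\dots,S_r$ be the classes of $\alpha_\nu$. Put $P_0=\emptyset$, $P_i=S_1\cup\dots\cup S_i$ and $W_\nu=P_r$. For $i=r,\dots,1$ use

$$
\begin{aligned}
v(P_i)&=[\,v(P_i)+w(\emptyset,\emptyset)\,]+[-w(\emptyset,\emptyset)],\\
v(P_i)+w(\emptyset,\emptyset)&=[\,v(P_{i-1})\,]+[\,w(S_i,\emptyset)\,].
\end{aligned} \tag{4.2}
$$

If $\nu<N$, let $V'$ be the block not containing $\alpha_\nu$, so that $W_{\nu+1}\subseteq V'$. For each $i$ use

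$$
\begin{aligned}
w(S_i,\emptyset)&=[\,w(S_i,\emptyset)+\Delta v(V')\,]+[-\Delta v(V')],\\
w(S_i,\emptyset)+\Delta v(V')&=[\,w(S_i,V'\setminus W_{\nu+1})\,]+[\,\Delta v(W_{\nu+1})\,].
\end{aligned} \tag{4.3}
$$

In each identity the three vectors are elementary, and the two bracketed vectors span a plane generated by some $v(P)$ and $w(Q,R)$ with $P,Q,R$ disjoint.

The vectors $-w(\emptyset,\emptyset)$, $v(\emptyset)$ and $-\Delta v(V')$ have order $N+1$; the last one does because $|V'|\ge2$. By (4.1), the vector $\Delta v(W_{\nu+1})$ has order $\nu+1$, and all the remaining vectors have order $\nu$. Hence the four identities are splittings.

For $\nu<N$, they turn $v(W_\nu)$ into a list containing $2^{|\alpha_\nu|-1}$ copies of $\Delta v(W_{\nu+1})$. Start from $v(W_1)$, which has norm $1$, and iterate, using only (4.2) at the last stage. Theorem 2 gives

$$\Lambda(A)\ge\Delta^{N-1}\prod_{\nu=1}^N2^{|\alpha_\nu|-1}.$$

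Among $0,\dots,k-1$, the binary digit of value $2^i$ equals one at least $(k-2^i)/2$ times. Summation over $0\le i<\lfloor\log_2k\rfloor$ gives $\sum_{\alpha<k}|\alpha|\ge\frac k2\log_2k-k$. So a block of size $k$ contributes at least $(k/16)^{k/2}$ to the product. Since $k_1,k_2\ge(n-3)/2$ and $k_1+k_2=n-2$, the theorem follows. ∎

Theorems 1 and 3 together prove (1.2). By Theorem 1 c), the worst ratio is still $(\Delta\sqrt n)^{(1+o(1))n}$ if $m\le4n$ and each marginal of $G$ has a bounded number of support points, outlying or not. Within this range of $m$, this covers one- and two-point extremal distributions such as those arising in [5, Section 3]. A factor $\Delta^52^{O(n)}$ remains between the two sides of (1.2), and no upper bound on $L$ is claimed when a marginal of $G$ has infinite support.

## 5. Well-conditioned matrices

For real matrices, proximity estimates usually replace $\Delta$ by a condition number built from ratios of minors, such as the circuit imbalance [7]. These numbers stay bounded near a matrix with no zero minor. The length of the path behaves differently.

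**Theorem 4.** There are a $6\times3$ matrix $A_0$ with all minors nonzero, a matrix $E$ and a constant $\gamma>0$ such that

$$\Lambda(A_0+\varepsilon E)\ge\gamma/\varepsilon$$

for all sufficiently small $\varepsilon>0$.

**Proof.** Let $\omega_0,\omega_1,\omega_2\in R^2$ be the unit vectors with polar angles $0^\circ,120^\circ,240^\circ$, and let $\omega_k^\perp$ be $\omega_k$ turned through a right angle. Let $A'_\varepsilon$ have the six rows $(\pm\omega_k^\perp+\varepsilon\omega_k,\,-1)$, and put $d=(0,0,1)^T$. Any three rows of $A'_0$ are independent, because three distinct points of a circle are not collinear.

Consider the six lines $(\pm\omega_k^\perp+\varepsilon\omega_k)^Ty=1$ in $R^2$. For $\varepsilon=0$ they form a regular hexagram, with twelve intersection points

$$\pm\omega_k^\perp+s\omega_k,\qquad s\in\{-\sqrt3,\ -1/\sqrt3,\ 1/\sqrt3,\ \sqrt3\}.$$

Each of the six inner points lies between two tips on one of the lines. The points with $s=\sqrt3$ have polar angles $120^\circ k\pm30^\circ$, so they are all six tips.

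For small $\varepsilon>0$ no two lines are parallel, and hence $d$ is generic. The twelve points move only slightly; call them *near*. Three *far* intersection points $\omega_k/\varepsilon$ appear. For each of the fifteen points $y$, the vector $(y,1)$ is positive.

The tip close to $\pm\omega_k^\perp+\sqrt3\,\omega_k$ now lies between an inner point and $\omega_k/\varepsilon$. Thus every near point can be written as $y=\lambda y'+(1-\lambda)y''$, with $0<\lambda<1$ and with $y',y''$ two other intersection points on one of the lines. This gives a splitting

$$(y,1)=\lambda(y',1)+(1-\lambda)(y'',1).$$

Fix one such splitting for each near point. Regard $\lambda$ and $1-\lambda$ as transition probabilities of a Markov chain in which the far points are absorbing. A far point can be reached from every near point. Otherwise an extreme point of the convex hull of the reachable set would lie strictly between two other reachable points. The chain is finite, so it is absorbed with probability one.

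Start from $(y,1)$ for an inner point $y$; its norm is less than $\sqrt2$. In each round, split all vectors belonging to near points. The total coefficient of the vectors $(\omega_k/\varepsilon,1)$ tends to one, and each of them has norm at least $1/(\sqrt2\,\varepsilon)$. Theorem 2 gives $\Lambda(A'_\varepsilon)\ge1/(2\varepsilon)$.

Finally, every minor of $A'_0R$ is a nonzero polynomial in the entries of a $3\times3$ matrix $R$. Fix an invertible $R$ for which none of them vanishes, and put $A_0+\varepsilon E=A'_\varepsilon R$. The substitutions $d\mapsto R^Td$ and $e\mapsto R^{-1}e$ preserve genericity and splittings, and they change norms by bounded factors. ∎

Two variables do not suffice for such an example. If $n=2$ and $A_0$ has no zero minor, the angles between the lines spanned by the rows of $\bar A$ are bounded away from zero for $A$ near $A_0$. The elementary vectors in any open half-plane then generate a cone whose angle is bounded away from $\pi$. The vector $w$ in (2.1) can thus be chosen uniformly bounded, and $\Lambda$ is bounded near $A_0$.
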